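# Finite-Time Terminal Consensus in Distributed Model Predictive Control: Agent-Dependent Gains and the Parity of the Agent Order

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the distributed model predictive control (DMPC) scheme of Bian, Du, Hu and Liu, the assumed terminal states follow a consensus protocol with one common gain. On graphs with cycles, the guaranteed convergence is only asymptotic and requires a bound on the instability of the agents. This paper asks what changes when each follower has its own real constant gain, chosen with knowledge of the graph. The answer depends on the parity of the state dimension $n$. For controllable agents with even $n$, all closed-loop poles can be assigned on every leader-rooted graph. Terminal consensus is then reached in finite time, however unstable the agents are. For single-input agents with odd $n$, the best convergence factor that can be guaranteed over all weighted leader-rooted graphs equals the smallest modulus of a real eigenvalue of the agent. One stored scalar per follower restores arbitrary pole assignment. These existence results yield a recursively feasible, locally convergent DMPC scheme for every controllable plant and every leader-rooted graph.

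## I. INTRODUCTION

Distributed model predictive control (DMPC) lets constrained agents coordinate by exchanging planned trajectories. In many leader-following schemes, each plan must end at a prescribed terminal state, and a separate update law steers these terminal states to the leader. That law largely determines which plants and graphs the scheme can handle.

Zheng *et al.* [2] averaged the neighbors' terminal states and obtained terminal consensus in finite time on unidirectional graphs. Shaham and Padır [3] noted that cycles destroy this property, and left the backward links out of the average. Bian *et al.* [1] kept all links and fed the averaged terminal error back through a common gain $K$, so that the update respects the agent dynamics. Their terminal consensus is asymptotic and is proved under the condition
$$\rho(W)\,\Lambda(A)<1. \tag{1}$$
Here $W$ is the normalized adjacency matrix, and $\Lambda(A)$ is the product of the moduli of the unstable eigenvalues of the agent. Are the loss of finite-time convergence and the restriction (1) forced by the cycles, or only by the use of the same gain at every agent?

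For single-input agents with a common gain, bounds of type (1) are a known limitation [4][5]. A common dynamic filter relaxes them [6]. Arbitrary poles or finite-time agreement have been obtained with dynamic compensators [7], additional exchanged controller states [8], or stored measurement histories [9].

The closest algebraic result is Friedland's theorem [10]: a matrix with nonzero principal minors can be given any spectrum by a *complex* diagonal scaling. Complex scalings have been used in planar formation control [11], but a general real plant cannot implement them. General results on real decentralized pole placement, such as [12], concern generic plants and rely on spare parameters or on an odd number of complex solutions. A network of identical single-input agents is not generic and has exactly as many gain entries as poles.

The results below concern controllable agents of order $n$ on leader-rooted graphs.

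1) For even $n$ and any number of inputs, real agent-dependent gains assign every closed-loop characteristic polynomial (Theorem 1). Compared with [1][4][5], no bound on $\Lambda(A)$ remains and convergence can be made finite. Compared with [7]–[9], no memory or additional message is used.

2) For odd $n$ and one input, the exact worst-case convergence factor over weighted graphs is found (Theorem 2). Finite-time convergence is possible on all such graphs if and only if $A$ is singular. Asymptotic convergence is possible on all of them if and only if $A$ has an eigenvalue in $[-1,1]$. For any number of inputs, one stored scalar per follower gives arbitrary pole assignment (Theorem 3).

3) Knowledge of the graph is essential. For large networks of single-input agents in which only a bound on $\rho(W)$ is known, agent-dependent gains cannot improve the threshold in (1) (Theorem 4).

The link weights are prescribed throughout, so discarding links as in [3] is not allowed. The gains are shown to exist, but no efficient algorithm for them is claimed. The exact limits of static gains for multi-input agents of odd order remain open.

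Section II states the problem and Section III describes the controller. Section IV contains the main theorems, Section V gives two applications, and Section VI concludes.

*Notations:* Let $\mathbb F=\{1,\dots,N\}$ and $\|x\|_G=\sqrt{x^TGx}$. For a matrix, $\rho(\cdot)$ is the spectral radius and $\|\cdot\|_\infty$ is the largest absolute row sum. The block diagonal matrix with blocks $X_1,\dots,X_N$ is $\operatorname{diag}\{X_i\}$. Write $a(z)=\det(zI-A)$ and $\Lambda(A)=\prod_j\max\{1,|\lambda_j(A)|\}$. The set $\mathbb M_d$ of real monic polynomials of degree $d$ is identified with $\mathbb R^d$. A matrix or polynomial is *Schur* if its eigenvalues or roots lie in the open unit disk.

## II. PROBLEM FORMULATION

### A. Agent dynamics modeling

The followers $i\in\mathbb F$ and the leader obey
$$x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad x_0(t+1)=Ax_0(t), \tag{2}$$
with $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. The input $u_i(t)$ lies in a compact box $\mathbb U_i$ whose interior contains the origin.

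*Assumption 1:* The pair $(A,B)$ is controllable.

### B. Communication topology modeling

Follower $i$ gives a weight $a_{ij}\ge0$ to agent $j\in\{0\}\cup\mathbb F$, with $a_{ii}=0$. A positive weight represents a link from $j$ to $i$. The graphs of [1] are those with weights in $\{0,1\}$. Set $\mathbb I_i=\{j: a_{ij}>0\}$ and $\mathbb O_i=\{j\in\mathbb F:a_{ji}>0\}$.

*Assumption 2:* Every follower can be reached from the leader along a directed path.

Both assumptions hold throughout, and a *topology* is a weighted graph satisfying Assumption 2. Define
$$W=\Big[a_{ij}\Big/\textstyle\sum_{l=0}^N a_{il}\Big]_{i,j\in\mathbb F},\qquad L=I_N-W .$$

*Lemma 1:* We have $\rho(W)<1$. Moreover, if $T_i\in\mathbb R^{m\times m}$ satisfy $\|T_i\|_\infty\le1$ and $\tau\in[0,1]$, then $I-\tau\operatorname{diag}\{T_i\}(W\otimes I_m)$ is invertible.

*Proof:* The matrix $W$ is substochastic. By Assumption 2, every row sum of $W^N$ is less than one, so $\rho(W)<1$. If $y=(y_1,\dots,y_N)$ lies in the kernel of the stated matrix, then $\bar y=(\|y_i\|_\infty)_i$ satisfies $0\le\bar y\le W\bar y$ entrywise. Iterating gives $\bar y=0$. ∎

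One family of topologies is used repeatedly. For $0<\omega<1$, the topology $\mathcal G_\omega$ has two followers, with $a_{10}=1-\omega$, $a_{12}=\omega$, $a_{21}=1$ and $a_{20}=0$. After normalization, $\mathcal G_{1/2}$ is the bidirectional two-follower platoon with unit weights.

### C. Control objective formulation

The controller must respect the input constraints and achieve
$$\lim_{t\to\infty}\big(x_i(t)-x_0(t)\big)=0,\qquad i\in\mathbb F. \tag{3}$$

## III. DMPC CONTROLLER DESIGN

The optimization problem is that of [1]. Only the terminal update changes.

### A. Open-loop optimization problem

Superscripts $p$, $a$ and $*$ mark predicted, assumed and optimal trajectories over the horizon $N_p$. For the leader, $x_0^a(k|t)=x_0^*(k|t)=x_0(t+k)$.

*Problem $\mathcal P_i(t)$:* Minimize
$$J_i=\sum_{k=0}^{N_p-1}\Big(\|u_i^p(k|t)\|_{R_i}+\|x_i^p(k|t)-x_i^a(k|t)\|_{F_i}+\sum_{j\in\mathbb I_i}\|x_i^p(k|t)-x_j^a(k|t)\|_{G_i}\Big) \tag{4}$$
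subject to the dynamics (2) and
$$x_i^p(0|t)=x_i(t),\qquad u_i^p(k|t)\in\mathbb U_i,\qquad x_i^p(N_p|t)=x_i^a(N_p|t). \tag{5}$$

Follower $i$ applies $u_i^*(0|t)$. It forms its next assumed trajectory by shifting the optimal one and appending a terminal input $v_i(t)$. The initial assumed trajectory starts at $x_i(0)$ and uses admissible inputs.

### B. Update law design with agent-dependent gains

Write $\xi_i(t)=x_i^a(N_p|t)$ and define the neighborhood error
$$\varepsilon_i(t)=\frac{\sum_{j=0}^Na_{ij}\big(\xi_j(t)-\xi_i(t)\big)}{\sum_{j=0}^Na_{ij}}. \tag{6}$$
The update law is
$$\xi_i(t+1)=A\xi_i(t)+Bv_i(t),\qquad v_i(t)=K_i\varepsilon_i(t),\qquad K_i\in\mathbb R^{m\times n}. \tag{7}$$
The law of [1] has $K_1=\dots=K_N$. Stack the errors $e_i=\xi_i-\xi_0$ into a vector $E$. Since $\varepsilon_i=-\sum_jL_{ij}e_j$,
$$E(t+1)=\bar AE(t),\qquad \bar A=I_N\otimes A-\operatorname{diag}\{BK_i\}(L\otimes I_n). \tag{8}$$
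Terminal consensus is *asymptotic* if $\bar A$ is Schur and *finite-time* if $\bar A$ is nilpotent. Let $\chi(z)=\det(zI-\bar A)$. Let $\chi_\tau$ be the same polynomial with $W$ replaced by $\tau W$.

When studying (8), we may set redundant inputs to zero and so assume that $B$ has full column rank. We use the controller form [13]. After real changes of state and input coordinates, there are positive integers $\nu_1,\dots,\nu_m$ with sum $n$ and a constant matrix $C$ such that
$$(zI-A)\Psi(z)=BD(z),\qquad D=Z+C\Psi,\qquad \det D=a. \tag{9}$$
Here $Z(z)=\operatorname{diag}\{z^{\nu_1},\dots,z^{\nu_m}\}$, and $\Psi(z)$ is block diagonal with blocks $[1,z,\dots,z^{\nu_l-1}]^T$.

Call a real polynomial matrix $P$ *admissible* if column $l$ of $P-Z$ has degree less than $\nu_l$ for every $l$. The map $K_i\mapsto P_i=D+K_i\Psi$ is an affine bijection from gains onto admissible matrices.

*Lemma 2:* Wherever $D$ and all $P_i$ are invertible,
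$$\chi_\tau=\prod_{i=1}^N\det P_i\;\cdot\;\det\Big(I-\tau\operatorname{diag}\{I_m-DP_i^{-1}\}(W\otimes I_m)\Big). \tag{10}$$
For $m=1$, the polynomials $k_i=K_i\Psi$ are arbitrary real polynomials of degree less than $n$, and
$$\chi=\det\big(aI_N+\operatorname{diag}\{k_i\}L\big). \tag{11}$$

*Proof:* By (9), $(zI-A)^{-1}B=\Psi D^{-1}$. The identity $\det(I+XY)=\det(I+YX)$ then gives
$$\chi_\tau=a^N\det\Big(I+\operatorname{diag}\{K_i\Psi D^{-1}\}\big((I_N-\tau W)\otimes I_m\big)\Big).$$
For $m=\tau=1$ this is (11). In general, substitute $K_i\Psi D^{-1}=P_iD^{-1}-I_m$ and extract the left factor $\operatorname{diag}\{P_iD^{-1}\}$ to obtain (10). ∎

*Remark 1:* A common gain has two limitations when $m=1$. In that case $\chi=\prod_j(a+\sigma_jk)$, where $\sigma_j$ are the eigenvalues of $L$.

First, suppose that $A$ is not nilpotent and $\chi=z^{nN}$. Then all $\sigma_j$ coincide, and they equal one because $\operatorname{tr}L=N$. So $W$ is nilpotent and the graph is acyclic.

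Second, on $\mathcal G_\omega$ the two factors are $a+(1\pm\sqrt\omega)k$. A bound on $\rho(\bar A)$ bounds $k$ through the first factor, so the second tends to $a$ as $\omega\to1$. Thus a common gain, even one tuned to the graph, cannot guarantee any convergence factor below $\rho(A)$.

### C. Gain family design for even order

Let $n$ be even. Then the number of odd $\nu_l$ is even, and we split the corresponding indices $l$ into fixed pairs. Put $\bar\nu_l=2\lfloor\nu_l/2\rfloor$.

Follower $i$ chooses a polynomial $q_{il}\in\mathbb M_{\bar\nu_l}$ for each $l$, and a quadratic $h\in\mathbb M_2$ for each pair. Every such quadratic has a unique representation $h=(z+\alpha)^2+\beta|\beta|$, and $(\alpha,\beta)\in\mathbb R^2$ depends continuously on $h$. It is the determinant of
$$\begin{bmatrix}z+\alpha&\beta\\-|\beta|&z+\alpha\end{bmatrix}. \tag{12}$$
The absolute value makes (12) a normal matrix, whether the roots of $h$ are real or not.

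Let $H_i(z)$ be the $m\times m$ matrix with the block (12) on each pair, the diagonal entry 1 at each unpaired index, and zeros elsewhere. Set
$$P_i=H_i\operatorname{diag}\{q_{i1},\dots,q_{im}\}. \tag{13}$$
This matrix is admissible, so it determines a real gain $K_i$. For $m=1$ it is simply $q_{i1}$, and every gain arises in this way.

Let $\theta$ list all chosen polynomials of positive degree, over all followers. Their degrees are even and sum to $nN$, so $\theta\in\mathbb R^{nN}$. Define
$$\Phi_\tau(\theta)=\chi_\tau\in\mathbb M_{nN}.$$
This map is continuous in $(\tau,\theta)$. By (10), $\Phi_0(\theta)$ is the product of the polynomials in $\theta$.

## IV. CLOSED-LOOP SYSTEM ANALYSIS

We treat terminal consensus for even order, for odd order, and for unknown graphs. We then return to the full DMPC loop.

### A. Terminal consensus analysis for even order

The first lemma shows that solutions cannot escape to infinity while the coupling is switched on. The second counts the solutions of the uncoupled problem with signs.

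*Lemma 3:* For every bounded set $\mathbb S\subset\mathbb M_{nN}$, the set of $\theta$ such that $\Phi_\tau(\theta)\in\mathbb S$ for some $\tau\in[0,1]$ is bounded.

*Proof:* Suppose that $\theta$ is unbounded along a sequence of pairs $(\tau,\theta)$ with $\Phi_\tau(\theta)\in\mathbb S$. Pass to a subsequence along which:

- $\tau$ converges;
- every root of every polynomial in $\theta$ converges in $\mathbb C\cup\{\infty\}$, and at least one limit is infinite;
- each parameter $\beta$ is either always nonnegative or always negative.

Fix a real $z$ larger than $\rho(A)$ and than the moduli of all finite limit roots. Then $|\prod_i\det P_i(z)|\to\infty$. We show that, if $z$ is large enough, the last determinant in (10) has a nonzero limit. This gives $|\chi_\tau(z)|\to\infty$, a contradiction.

With $Z_1=\operatorname{diag}\{z^{\nu_l-\bar\nu_l}\}_l$, equation (13) gives
$$DP_i^{-1}=\big(DZ^{-1}\big)\cdot\operatorname{diag}\{z^{\bar\nu_l}/q_{il}\}_l\cdot\big(Z_1H_i^{-1}\big). \tag{14}$$
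In each factor, we first take the limit along the sequence and then let $z\to+\infty$.

The first factor does not depend on $\theta$ and tends to $I_m$.

An entry of the second factor has iterated limit 0 if some root of $q_{il}$ escapes to infinity, and 1 otherwise. Call the resulting diagonal matrix $\Gamma_i$.

The third factor has the entry 1 at each unpaired index. On a pair, it equals $z$ times the inverse of (12), and there are three cases.

- If neither root of $h$ escapes, then $\alpha$ and $\beta$ converge, and the iterated limit is $I_2$.
- If both roots escape, the limit is $0$, because (12) is normal and both of its eigenvalues tend to infinity.
- If exactly one root escapes, then $\beta<0$, since for $\beta\ge0$ the two roots have equal moduli. The block equals
$$\frac{z}{z+\alpha+\beta}\,\Pi_++\frac{z}{z+\alpha-\beta}\,\Pi_-,\qquad \Pi_\pm=\frac12\begin{bmatrix}1&\pm1\\\pm1&1\end{bmatrix},$$
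and its iterated limit is $\Pi_+$ or $\Pi_-$.

Hence the third factor has an iterated limit $\Pi_i$ with $\|I_m-\Pi_i\|_\infty\le1$.

The iterated limit of $I_m-DP_i^{-1}$ is therefore $T_i=I_m-\Gamma_i\Pi_i$. Each row of $T_i$ is a row of $I_m$ or of $I_m-\Pi_i$, so $\|T_i\|_\infty\le1$. By Lemma 1, the last determinant in (10) has a nonzero iterated limit. Its limit along the sequence is thus nonzero for every sufficiently large fixed $z$. ∎

*Lemma 4:* Let $d_1,\dots,d_r$ be positive even integers with sum $d$. Let $c_0\in\mathbb M_d$ have simple roots, none of them real. Under the multiplication map $\mathbb M_{d_1}\times\dots\times\mathbb M_{d_r}\to\mathbb M_d$, the polynomial $c_0$ has exactly
$$\frac{(d/2)!}{(d_1/2)!\cdots(d_r/2)!}$$
preimages. The Jacobian determinant is nonzero and has the same sign at all of them.

*Proof:* A preimage distributes the $d/2$ conjugate pairs of roots among the factors, which gives the count.

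The differential at $(f_1,\dots,f_r)$ sends $(\dot f_j)_j$, with $\deg\dot f_j<d_j$, to $\sum_j\dot f_j\prod_{l\ne j}f_l$. Suppose that the $f_j$ are pairwise coprime and this sum vanishes. Then $f_j$ divides $\dot f_j$, so $\dot f_j=0$. The Jacobian is thus nonzero at every pairwise coprime tuple.

Now take an ordered list of $d/2$ distinct points in the open upper half-plane. Give the first $d_1/2$ points and their conjugates to $f_1$ as roots, the next $d_2/2$ to $f_2$, and so on. This produces pairwise coprime factors, and every preimage of $c_0$ arises from such a list. The space of lists is connected, since it is a convex open set with finitely many subspaces of real codimension two removed. The Jacobian therefore has constant sign on it. ∎

*Theorem 1:* Let $n$ be even. For every topology and every $c\in\mathbb M_{nN}$, there are real gains $K_1,\dots,K_N$ with
$$\det(zI-\bar A)=c(z).$$
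In particular, there are gains for which $E(t)=0$ for all $t\ge nN$ and all $E(0)$. If $m=1$, almost every $c$ is assigned by at least $(nN/2)!\big/\big((n/2)!\big)^N$ different real gain tuples.

*Proof:* Take $c_0\in\mathbb M_{nN}$ as in Lemma 4, and consider the maps
$$\theta\mapsto\Phi_\tau(\theta)-(1-\tau)c_0-\tau c,\qquad 0\le\tau\le1,$$
from $\mathbb R^{nN}$ to itself. By Lemma 3, one open ball contains all of their zeros. By homotopy invariance [14], their Brouwer degree on this ball does not depend on $\tau$.

At $\tau=0$, the degree is the sum of the Jacobian signs at the zeros, which is nonzero by Lemma 4. So there is a zero at $\tau=1$, and (13) gives the required gains. The choice $c=z^{nN}$ yields $\bar A^{nN}=0$.

If $m=1$, then $\Phi_1$ is a polynomial map and $\theta$ corresponds bijectively to the gains. By Sard's theorem, almost every $c$ is a regular value. Such a value has at least as many preimages as the absolute value of the degree, which Lemma 4 gives with $d_1=\dots=d_N=n$. ∎

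*Remark 2:* Deforming an inverse eigenvalue problem to a decoupled one and applying degree theory is an established method over $\mathbb C$; see Alexander [15]. Signed counts of real solutions were used in centralized pole placement by Eremenko and Gabrielov [16]. Signs are needed here. For $m=1$ and $N\ge2$, even the decoupled problem has an even number $(nN)!/(n!)^N$ of complex solutions, so counting modulo two proves nothing.

*Remark 3:* Theorem 1 is algebraic, so its pole assignment statement also applies in continuous time. It covers leaderless networks with a spanning tree as well, because a root that uses the zero gain acts as a leader.

### B. Terminal consensus analysis for odd order

For odd $n$, the matrix $A$ has a real eigenvalue. Define
$$\mu(A)=\min\{|\lambda|:\lambda\in\mathbb R,\ a(\lambda)=0\}.$$
The boundary case $\mu(A)=1$ uses the Fisher–Fuller theorem.

*Lemma 5 [17]:* If all leading principal minors of a real square matrix $Y$ are nonzero, there is a real diagonal matrix $\Delta$ such that all eigenvalues of $\Delta Y$ are real and positive.

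*Theorem 2:* Let $n$ be odd.

(a) For every topology, every real eigenvalue $\lambda$ of $A$ and every $c\in\mathbb M_{(n-1)N}$, there are real gains with $\chi=(z-\lambda)^Nc$.

(b) If $m=1$, then for each $N\ge2$,
$$\sup_{\text{topologies}}\ \inf_{K_1,\dots,K_N}\rho(\bar A)=\mu(A).$$

(c) Let $m=1$ and $N\ge2$. Finite-time terminal consensus is achievable on every topology if and only if $\mu(A)=0$. Asymptotic terminal consensus is achievable on every topology if and only if $\mu(A)\le1$. The finite-time criterion is unchanged if only weights in $\{0,1\}$ are allowed.

*Proof:* (a) For $n=1$, take zero gains. Otherwise, choose a basis that starts with an eigenvector for $\lambda$, and take gains that vanish on this vector:
$$A=\begin{bmatrix}\lambda&*\\0&A'\end{bmatrix},\qquad B=\begin{bmatrix}*\\B'\end{bmatrix},\qquad K_i=[\,0\ \ K_i'\,].$$
Then $\chi$ is $(z-\lambda)^N$ times the closed-loop polynomial for $(A',B')$ with gains $K_i'$. This pair is controllable and has even order, so Theorem 1 applies.

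(b) Part (a) gives the upper bound. On $\mathcal G_\omega$, equation (11) reads $\chi=a^2+a(k_1+k_2)+(1-\omega)k_1k_2$. Equivalently,
$$\big(a+(1-\omega)k_1\big)\big(a+(1-\omega)k_2\big)=(1-\omega)\chi+\omega a^2. \tag{15}$$
Both factors on the left have odd degree. So the right side has a real root, whatever the gains.

Let $0\le r<\mu(A)$ and put $\gamma=\min_{x\in[-r,r]}a(x)^2>0$. Choose $\omega<1$ with
$$\omega\gamma>(1-\omega)(2r)^{2n}. \tag{16}$$
Suppose that $\rho(\bar A)\le r$. For real $x$ with $|x|>r$ we have $\chi(x)>0$, because $\chi$ is monic of even degree and has no root there. For $|x|\le r$ we have $|\chi(x)|\le(2r)^{2n}$. By (16), the right side of (15) is then positive on all of $\mathbb R$, a contradiction.

Thus $\rho(\bar A)>r$ for all gains. For $N>2$, add followers that listen only to the leader. The two-follower polynomial remains a factor of $\chi$, so the same bound holds.

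(c) Necessity follows from the argument above with $r=0$ and $r=1$, respectively. For $r=0$, inequality (16) holds with $\omega=1/2$, which corresponds to unit weights. Sufficiency follows from (a), except when $\mu(A)=1$.

In that case, write $a=(z-\lambda)\tilde a$ with $\lambda=\pm1$. If $n=1$, the choice $BK_i=\lambda$ gives $\bar A=\lambda W$, which is Schur.

Let $n\ge3$. Theorem 1, applied to a companion pair for $\tilde a$, gives polynomials $\tilde k_i$ of degree less than $n-1$ for which $\tilde\chi=\det(\tilde aI+\operatorname{diag}\{\tilde k_i\}L)$ is Schur. Put
$$Y(z)=\tilde a(z)L^{-1}+\operatorname{diag}\{\tilde k_i(z)\}.$$
Adding a constant $\eta$ to every $\tilde k_i$ replaces $Y(\lambda)$ by $Y(\lambda)+\eta I$. A suitable small $\eta$ keeps $\tilde\chi$ Schur and makes all leading principal minors of $Y(\lambda)$ nonzero. By Lemma 5, there is $\Delta=\operatorname{diag}\{\delta_i\}$ such that $\Delta Y(\lambda)$ has positive eigenvalues $\sigma_1,\dots,\sigma_N$.

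Take $k_i=(z-\lambda)\tilde k_i+\epsilon\lambda/\delta_i$ with $\epsilon>0$. Then
$$\chi(z)=\det L\cdot\det\big((z-\lambda)Y(z)+\epsilon\lambda\Delta^{-1}\big).$$
As $\epsilon\to0$, exactly $(n-1)N$ roots tend to the roots of $\tilde\chi$. To locate the others, substitute $z=\lambda(1-\epsilon y)$. Then $\epsilon^{-N}\chi$ converges, locally uniformly in $y$, to a nonzero multiple of $\det(I-y\Delta Y(\lambda))$. By Hurwitz's theorem, the remaining $N$ roots are $\lambda(1-\epsilon/\sigma_j+o(\epsilon))$. So $\chi$ is Schur for small $\epsilon$. ∎

The obstruction disappears if each follower stores one number $s_i$. Replace the terminal input in (7) by
$$v_i(t)=K_i\varepsilon_i(t)+\kappa_is_i(t),\qquad s_i(t+1)=g^T\varepsilon_i(t), \tag{17}$$
where $\kappa_i\in\mathbb R^m$, and $g\ne0$ is a real vector with $Ag\in\operatorname{im}B$. Such a vector exists: take it in $\ker A$ if $A$ is singular, and in $A^{-1}\operatorname{im}B$ otherwise.

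*Theorem 3:* Let $n$ be odd and $m$ arbitrary. On every topology, real gains $K_i,\kappa_i$ can give the closed loop under (17) any characteristic polynomial in $\mathbb M_{(n+1)N}$. In particular, terminal consensus can be reached within $(n+1)N$ steps.

*Proof:* Put $\zeta=-L^{-1}s$. Then $\zeta_i(t+1)=g^Te_i(t)$ and $s_i=-\sum_jL_{ij}\zeta_j$. In the coordinates $(e_i,\zeta_i)$, the closed loop is therefore (8) with gains $[K_i\ \ \kappa_i]$ for the even-order pair
$$\hat A=\begin{bmatrix}A&0\\g^T&0\end{bmatrix},\qquad \hat B=\begin{bmatrix}B\\0\end{bmatrix}.$$
By Theorem 1, it suffices to show that this pair is controllable.

Let a complex row vector $[y^T\ \eta]$ and a number $\sigma$ satisfy
$$y^TB=0,\qquad y^TA+\eta g^T=\sigma y^T,\qquad \sigma\eta=0.$$
If $\eta\ne0$, then $\sigma=0$. Multiplying the middle equation by $g$ and using $y^TAg=0$ gives $\eta g^Tg=0$, a contradiction. Hence $\eta=0$, and Assumption 1 gives $y=0$. The Hautus test shows that $(\hat A,\hat B)$ is controllable. ∎

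### C. Terminal consensus analysis for unknown topologies

The gain in [1] requires only a bound $\delta$ on $\rho(W)$ with $\delta\Lambda(A)<1$. The next theorem shows that, with this information alone, the threshold cannot be improved in large networks.

*Theorem 4:* Let $m=1$, $0<\delta<1$ and $\delta\Lambda(A)>1$. For all sufficiently large $N$ and any gains $K_1,\dots,K_N$, there is a topology with $\rho(W)\le\delta$ on which $\bar A$ is not Schur.

*Proof:* Suppose that, for arbitrarily large $N$, some gains work on all such topologies. Put $p_i=a+k_i$. The topology with $W=0$ shows that every $p_i$ is Schur, so these polynomials lie in a fixed bounded set.

Fix an integer $r\ge2$. By the pigeonhole principle and compactness, along a subsequence of $N$ we can select $r$ followers whose polynomials converge to a common limit $p^{(r)}$. Its roots lie in the closed unit disk.

Arrange these followers in a directed cycle. Each gives weight $\sigma\in[0,\delta]$ to its predecessor and weight $1-\sigma$ to the leader. All other followers listen only to the leader. Then $\rho(W)=\sigma$, and $\chi$ has the factor $\prod p_i-\sigma^r\prod(p_i-a)$, with products over the cycle. Passing to the limit, the monic polynomial $(p^{(r)})^r-\sigma^r(p^{(r)}-a)^r$ has no root in $|z|>1$.

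Put $T_r=1-a/p^{(r)}$. The function $(\delta T_r)^r$ is analytic for $|z|>1$, vanishes at infinity, and omits the ray $[1,\infty)$. The map $w\mapsto4w/(1+w)^2$ takes the unit disk conformally onto the complement of this ray. Schwarz's lemma therefore gives
$$|\delta T_r(z)|^r\le\frac{4|z|}{(|z|-1)^2},\qquad |z|>1.$$
Let $r\to\infty$ along a subsequence with $p^{(r)}\to p$. Then $T=1-a/p$ is analytic and satisfies $|\delta T|\le1$ for $|z|>1$.

The last step is the classical interpolation bound. The function $\phi=\delta(1-T)/(1-\delta^2T)$ is bounded by one for $|z|>1$. It vanishes at the unstable eigenvalues of $A$, with their multiplicities, and $\phi(\infty)=\delta$. Dividing by the corresponding Blaschke product and applying the maximum principle gives $\delta\le1/\Lambda(A)$, a contradiction. ∎

### D. Recursive feasibility and closed-loop consensus analysis

For even $n$, use the finite-time gains of Theorem 1 and put $d=nN$. For odd $n$, use those of Theorem 3 with $s(0)=0$ and put $d=(n+1)N$. In both cases $v_i(t)$ is linear in $E(0)$, and both $E(t)$ and $v_i(t)$ vanish for $t\ge d$. Define
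$$\mathbb E=\{E(0):\ v_i(t)\in\mathbb U_i\ \text{ for all } i\in\mathbb F,\ 0\le t<d\}.$$
This polyhedron is described by at most $2mNd$ inequalities and contains the origin in its interior. The proof of the next theorem is the Lyapunov argument of [1][2], included for completeness.

*Theorem 5:* Suppose that $R_i\ge0$, $G_i>0$ and
$$F_i\ge|\mathbb O_i|\sum_{j\in\mathbb O_i}G_j,\qquad i\in\mathbb F. \tag{18}$$
If $E(0)\in\mathbb E$, then every problem $\mathcal P_i(t)$ is feasible and (3) holds.

*Proof:* By (5), the optimization does not change the terminal states. All appended inputs are admissible because $E(0)\in\mathbb E$. By induction, each assumed trajectory is feasible. Minimizers exist by compactness.

Let $t\ge d$ and write $\tilde x_i(k)=x_i^*(k|t)-x_i^a(k|t)$. Use the assumed trajectory as a candidate at time $t+1$. Its appended stage has zero cost, so the triangle inequality gives
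$$J_i^*(t+1)-J_i^*(t)\le-\sum_{j\in\mathbb I_i}\|x_i(t)-x_j(t)\|_{G_i}+\sum_{k=1}^{N_p-1}\Big(\sum_{j\in\mathbb I_i\setminus\{0\}}\|\tilde x_j(k)\|_{G_i}-\|\tilde x_i(k)\|_{F_i}\Big).$$
By (18) and the Cauchy–Schwarz inequality, $\sum_{j\in\mathbb O_i}\|x\|_{G_j}\le\|x\|_{F_i}$ for every $x$. So the last term is nonpositive after summation over $i$. Since $J_i^*\ge0$, it follows that
$$\sum_{t\ge d}\ \sum_{i\in\mathbb F}\ \sum_{j\in\mathbb I_i}\|x_i(t)-x_j(t)\|_{G_i}<\infty .$$
The disagreement across every link tends to zero, and Assumption 2 gives (3). ∎

*Remark 4:* With zero initial assumed inputs, $e_i(0)=A^{N_p}(x_i(0)-x_0(0))$. Theorem 5 therefore covers all sufficiently small initial errors. Unlike the analysis in [1], it needs neither condition (1) nor an infinite series in the Lyapunov function. No claim is made that $\mathbb E$ is larger than the feasibility set of [1] when both designs apply.

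## V. APPLICATIONS TO MULTI-VEHICLE COOPERATION

### A. Application 1: unstable agents in a bidirectional platoon

On $\mathcal G_\omega$, identity (15) reduces the design to factoring one real polynomial. Take the unit-weight platoon $\mathcal G_{1/2}$ and
$$A=\begin{bmatrix}0&1\\-\lambda^2&2\lambda\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad a=(z-\lambda)^2.$$
With a common gain, the two factors in Remark 1 have constant terms $\lambda^2+(1\pm1/\sqrt2)k(0)$. Both can lie in $(-1,1)$ only if $\lambda^2<\sqrt2$. In contrast, the gains
$$K_1=[\,\sqrt2\lambda^2\ \ \ 2\lambda\,],\qquad K_2=[\,-\sqrt2\lambda^2\ \ \ 2\lambda\,]$$
give
$$\chi=(z-\lambda)^4+4\lambda z(z-\lambda)^2+2\lambda^2z^2-\lambda^4=z^4 .$$
Terminal consensus is reached within four steps for every real $\lambda$. For $|\lambda|\ge1$, the matrix $A-BK_1$ is itself unstable, so the design relies on the cycle being present.

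The same graph shows the effect of parity. Single-input agents with $a=(z-4)^2$ or $a=(z-4)^4$ admit finite-time terminal consensus. For $a=(z-4)^3$, inequality (16) holds with $r=1$, since $3^6>2^6$. No static gains then achieve even asymptotic terminal consensus.

### B. Application 2: platoons of automated vehicles

The sampled vehicle model of [1] has one input and order three. Its eigenvalues are $1$, $1$ and $e^{-\Delta t/\tau_0}$, where $\Delta t$ is the sampling time and $\tau_0$ is the driveline lag. Table I follows from Remark 1 and Theorems 2 and 3. With static agent-dependent gains, the terminal errors can be given the asymptotic decay rate of the driveline itself, for any size and topology of the platoon.

TABLE I
WORST CASE OVER WEIGHTED TOPOLOGIES OF THE BEST CONVERGENCE FACTOR ($N\ge2$)

| Terminal update law | Convergence factor |
|---|---|
| Common static gain | $1$ |
| Agent-dependent static gains | $e^{-\Delta t/\tau_0}$ |
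| Agent-dependent gains and one stored scalar | $0$ (at most $4N$ steps) |

## VI. CONCLUSION

For controllable agents of even order on a known leader-rooted graph, cycles prevent neither finite-time terminal consensus nor the treatment of arbitrarily unstable plants. Real agent-dependent constant gains assign all poles. For single-input agents of odd order, the real eigenvalue of smallest modulus sets the exact worst-case limit over weighted graphs, and one stored scalar per follower removes that limit.

Two cases remain open: the exact static limit for multi-input agents of odd order, and the worst-case odd-order factor when all weights are zero or one. Efficient computation of the gains and control of the transients also need further work.

## REFERENCES

[1] Y. Bian, C. Du, M. Hu, and H. Liu, "Distributed model predicted control of multi-agent systems with applications to multi-vehicle cooperation," arXiv:2009.06889, 2020.

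[2] Y. Zheng, S. E. Li, K. Li, F. Borrelli, and J. K. Hedrick, "Distributed model predictive control for heterogeneous vehicle platoons under unidirectional topologies," *IEEE Trans. Control Syst. Technol.*, vol. 25, 2017.

[3] M. H. Shaham and T. Padır, "Distributed model predictive control for heterogeneous platoons with affine spacing policies and arbitrary communication topologies," arXiv:2404.12441, 2024.

[4] K. You and L. Xie, "Network topology and communication data rate for consensusability of discrete-time multi-agent systems," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[5] K. Hengster-Movric, K. You, F. L. Lewis, and L. Xie, "Synchronization of discrete-time multi-agent systems on graphs using Riccati design," *Automatica*, vol. 49, 2013.

[6] G. Gu, L. Marinovici, and F. L. Lewis, "Consensusability of discrete-time dynamic multiagent systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

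[7] J. P. Corfmat and A. S. Morse, "Decentralized control of linear multivariable systems," *Automatica*, vol. 12, 1976.

[8] F. Liu, L. Wang, D. Fullmer, and A. S. Morse, "Distributed feedback control of multi-channel linear systems," arXiv:1912.03890.

[9] S. Sundaram and C. N. Hadjicostis, "Finite-time distributed consensus in graphs with time-invariant topologies," in *Proc. Amer. Control Conf.*, 2007.

[10] S. Friedland, "On inverse multiplicative eigenvalue problems for matrices," *Linear Algebra Appl.*, vol. 12, 1975.

[11] Z. Lin, L. Wang, Z. Han, and M. Fu, "Distributed formation control of multi-agent systems using complex Laplacian," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[12] X. Wang, "Decentralized pole assignment and product Grassmannians," *SIAM J. Control Optim.*, vol. 32, 1994.

[13] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.

[14] K. Deimling, *Nonlinear Functional Analysis*. Springer, 1985.

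[15] J. C. Alexander, "The additive inverse eigenvalue problem and topological degree," *Proc. Amer. Math. Soc.*, vol. 70, 1978.

[16] A. Eremenko and A. Gabrielov, "Degrees of real Wronski maps," *Discrete Comput. Geom.*, vol. 28, 2002; and "Pole placement by static output feedback for generic linear systems," *SIAM J. Control Optim.*, vol. 41, 2002.

[17] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philos. Soc.*, vol. 54, 1958.
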